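# Path loss laws and the limits of approximation for CDMA downlink rate allocation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Boucherie, Bumb, Endrayanto and Woeginger gave a fully polynomial time approximation scheme (FPTAS) for downlink rate allocation in two CDMA cells on a highway, for an arbitrary path loss law. This paper determines how far their result extends to any number of mutually interfering cells. Under exponential path loss, one interference parameter per cell border suffices, and we obtain an FPTAS. Under every other law that satisfies mild smoothness and computability conditions, there is no FPTAS for arbitrarily placed base stations unless P = NP. For laws with a power tail of rational exponent, such as the Okumura-Hata model, we prove more: unless FPT = W[1], there is no FPTAS even if the base stations are equally spaced and the algorithm is granted an inverse polynomial feasibility margin. For the pure power law, this relaxed problem has a quasi-polynomial time scheme.

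**Keywords:** CDMA, downlink rate allocation, path loss, Perron-Frobenius eigenvalue, approximation scheme, lower bound.

**AMS Subject Classifications:** 90B18, 90C27, 68Q17

## 1 Introduction

In a Code Division Multiple Access (CDMA) network, the power spent on one user is interference for the others, so the rates offered in different cells cannot be chosen independently. Boucherie, Bumb, Endrayanto and Woeginger [4] showed that two cells on a highway interact through a single number $t$. Once $t$ is fixed, each cell solves a multiple-choice knapsack problem, and this leads to an FPTAS. Their argument does not depend on how the signal decays with distance. On a longer highway, where every user hears every base station, we will see that the law of decay is decisive.

Several related problems have been studied. In [1], maximizing the number of simultaneous links with power control is shown to be NP-hard in the plane, and [10] gives a constant factor approximation when the path loss exponent exceeds the dimension. In [7], selecting a subset of minimum power law energy is shown to be NP-hard in the plane, by means of small groups of points that act as spins and interact as multipoles. On a line that problem is polynomially solvable (see the discussion in [7]), so planar hardness says little about highways. In [11], quadratic programs with indicator variables are reduced to shortest paths when the cost matrix has the factorized form that exponential path loss also produces. We know of no earlier classification of rate allocation by path loss law.

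In this paper we prove that, unless P = NP, the exponential laws are the only smooth laws that admit an FPTAS for arbitrarily many, arbitrarily placed base stations (Theorems 4 and 8). The reduction uses very closely spaced base stations and exponentially small feasibility margins. For laws with a power tail, including the Okumura-Hata law mentioned in [4], we remove both features, assuming FPT ≠ W[1] (Theorem 11). This second lower bound even allows an arbitrary computable dependence of the running time on the number of cells. For the pure power law we complement it with a quasi-polynomial upper bound (Theorem 12). Throughout, the rates and utilities are part of the input and, as in [4], transmit powers are not limited.

Two general ideas are borrowed. Simulating an energy function at the second order of a perturbation is familiar from Hamiltonian complexity [9]. Using a quadratic constraint with small profits to exclude an FPTAS goes back at least to [14].

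Section 2 describes the model and Section 3 analyses power feasibility. Section 4 classifies the path loss laws, and Section 5 treats equally spaced base stations. Section 6 lists some open questions.

## 2 Model

We use the model of [4] with $m$ base transmitter stations (BTSs), at rational points $z_1<\dots<z_m$. Segment $i\in\{1,\dots,L\}$ holds $n_i$ users at a rational point $y_i$ that is not the position of a BTS. It is assigned to a BTS $c(i)$, and no other BTS lies between the two. Cells may be empty. The highway is *regular* if the BTSs occupy consecutive integers and every segment is within distance $1/2$ of its BTS.

Segment $i$ receives a rate $r_i$ from a given finite set $R$ of nonnegative rationals containing $0$, and has rational utility $u_i(r_i)\ge0$. Its *load* is
$$v_i=n_iV(r_i),\qquad V(r)=\frac{\epsilon_D^*r}{W+\alpha\epsilon_D^*r}.$$
The chip rate $W$, the target energy per bit to interference ratio $\epsilon_D^*$ and the noise $N_0$ are fixed positive rationals. The non-orthogonality factor $\alpha$ is any fixed rational in $[0,1]$. An allocation is *feasible* if nonnegative powers exist with which every served user attains the target.

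A power $P$ is received at distance $d$ as $P\ell(d)$. A *law* is a fixed continuous nonincreasing function $\ell:(0,\infty)\to(0,\infty)$ that is computable in the following sense. For rational $d$, a rational approximation of $\ell(d)$ with relative error $2^{-b}$ can be found in time polynomial in $b$, $\lceil d\rceil$ and the encoding length of $d$. Accordingly, the size $|\mathcal I|$ of an instance includes the length of the highway in unary.

A law is *exponential* if it is a multiple of $e^{-\kappa d}$ with $\kappa\geq0$. It is *smooth* if it is $C^3$ outside a finite set and
$$\ell''(d)=d^{-\beta}\bigl(c+O(d^{\nu})\bigr),\qquad \ell'''(d)=O(d^{-\beta-1})\qquad(d\downarrow0),\tag{1}$$
where $\beta\ge0$ is rational, $\nu>0$, and $c\ne0$ if $\beta>0$. For rational $\gamma>0$, the Okumura-Hata law $d^{-\gamma}$ is smooth. So are $(1+d)^{-\gamma}$, $(1+d^2)^{-\gamma/2}$, $\min(1,d^{-\gamma})$, $d^{-\gamma}e^{-d}$ and $e^{-d}+e^{-2d}$.

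The $m\times m$ interference matrix $T$ has entries
$$T_{jj}=\alpha\sum_{c(i)=j}v_i,\qquad T_{jk}=\sum_{c(i)=j}v_i\frac{\ell(|y_i-z_k|)}{\ell(|y_i-z_j|)}\quad(k\ne j).$$
Lemma 1 below shows that feasibility means $\lambda(T)<1$, where $\lambda$ is the Perron-Frobenius eigenvalue. Let $OPT$ be the largest total utility of a feasible allocation, and let $OPT_\eta$ be the largest total utility subject to $\lambda(T)\le1-\eta$.

Since the gains may be irrational, an algorithm needs a precision parameter. A *scheme* receives an instance and $\epsilon,\eta\in(0,1)$, and returns a feasible allocation of utility at least $(1-\epsilon)OPT_\eta$. It is an *FPTAS* if its running time is polynomial in $|\mathcal I|$, $1/\epsilon$ and $\log(1/\eta)$. An FPTAS in the usual sense, which competes with $OPT$, is a special case, so our lower bounds apply to it as well.

## 3 Downlink transmit power feasibility

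In this section we express feasibility in two ways, one for the algorithm and one for the lower bounds. Both start from the following extension of the criterion in [4].

**Lemma 1** *An allocation is feasible if and only if $\lambda(T)<1$. Moreover, a nonnegative matrix $\begin{pmatrix}T'&b\\a^{\top}&d\end{pmatrix}$ with scalar $d$ has $\lambda<1$ if and only if $\lambda(T')<1$ and $1-d-a^{\top}(I-T')^{-1}b>0$.*

**Proof** Let $x_j$ be the total power of BTS $j$. A user of segment $i$ in cell $j$ attains the target when its power equals
$$V(r_i)\Bigl(\alpha x_j+\frac{N_0+\sum_{k\ne j}\ell(|y_i-z_k|)x_k}{\ell(|y_i-z_j|)}\Bigr).$$
Summing over each cell, we see that feasibility amounts to a solution $x\ge0$ of $x=Tx+\mathbf c$, where $\mathbf c_j>0$ for every cell with positive load. The other cells have zero rows and may be deleted. A solution then satisfies $x>0$ and $Tx<x$, so $\lambda(T)<1$. Conversely, if $\lambda(T)<1$, then $x=\sum_{p\ge0}T^p\mathbf c$ is a solution.

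The second assertion holds because $\lambda(T)<1$ if and only if all leading principal minors of $I-T$ are positive [2, Chapter 6]. ■

Suppose first that $\ell$ is exponential. The gain from a BTS on a given side of a user is then a product of a factor for the user and a factor for the BTS. Hence there are positive numbers $a_i,b_i,g_k,g'_k$ such that
$$T_{jk}=\begin{cases}A_jg_k,&k<j,\\ B_jg'_k,&k>j,\end{cases}\qquad A_j=\sum_{c(i)=j}a_iv_i,\quad B_j=\sum_{c(i)=j}b_iv_i.\tag{2}$$
Let $T^{(j)}$ be the leading $j\times j$ block of $T$. Put $t_0=0$ and, if $\lambda(T^{(j)})<1$,
$$t_j=(g_1,\dots,g_j)\,(I-T^{(j)})^{-1}(B_1,\dots,B_j)^{\top}\ge 0.\tag{3}$$

**Lemma 2** *Let $T$ have the form (2), and let the first $j-1$ cells be feasible with $t=t_{j-1}$. Then $\lambda(T^{(j)})<1$ if and only if $\Delta=1-T_{jj}-A_jg'_jt>0$, and in that case*
$$t_j=t+(g_j+g'_jt)\,\frac{B_j+A_jt}{\Delta}.\tag{4}$$

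**Proof** The last column of $T^{(j)}$ starts with $g'_j(B_1,\dots,B_{j-1})^{\top}$, and its last row starts with $A_j(g_1,\dots,g_{j-1})$. Thus $\Delta$ is the quantity in Lemma 1. Substituting the block formula for the inverse in (3) gives (4). ■

Now let $\ell$ be any law. A *placement* consists of BTSs $z_0,\dots,z_n$, listed in any order, where BTS $i$ serves a single user at $y_i$. All other cells are empty. We call cell $0$ the *hub* and define
$$k_{ij}=\frac{\ell(|y_i-z_j|)}{\ell(|y_i-z_0|)\,\ell(|y_0-z_j|)},\qquad 1\le i,j\le n.$$
Give each user $i\geq1$ a *menu* $Q_i$, which is a finite set of nonnegative integers containing $0$. An *energy* is a function on $Q_1\times\dots\times Q_n$ of the form
$$E(q)=\sum_{i\ne j}k_{ij}q_iq_j+\sum_ih_i(q_i),$$
with arbitrary real functions $h_i$. Replacing $q_i$ by $q_i-\bar q_i$ in the first sum, for constants $\bar q_i$, again gives an energy.

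The next lemma shows that a hub at the edge of feasibility measures the energy of the other cells.

**Lemma 3** *Let $E$ be an energy, $Q=1+\sum_i\max Q_i$, $U\in\{1,\dots,Q\}$, $E_0\in\mathbb R$ and $\Gamma>0$. Let the integer $\Lambda\ge2$ bound $n$, $Q$, $1/\Gamma$, $|E_0|$, $\ell(|y_0-z_0|)$ and all $k_{ij}$ and $|h_i(q)|$. There are rates, integer utilities and a margin $\eta=\Lambda^{-O(1)}$ such that:*

*a) if $E(q)\le E_0$ for some $q$ with $\sum q_i=U$, then $OPT_\eta\ge Q+U$;*

*b) if $E(q)\ge E_0+\Gamma$ for all $q$ with $\sum q_i=U$, then $OPT<Q+U$.*

*Given $E_0$ and the $h_i$ to within $\Lambda^{-O(1)}$, they can be computed in time polynomial in $\log\Lambda$ and the size of the placement and menus.*

**Proof** Write $\ell_i=\ell(|y_i-z_i|)$, $\psi_i=\ell(|y_0-z_i|)$ and $p_i=v_i\psi_i\,\ell(|y_i-z_0|)/\ell_i$. Let $P=\operatorname{diag}(p_1,\dots,p_n)$, and let $K$ be $(k_{ij})$ with its diagonal multiplied by $\alpha$. For $i,j\ge1$,
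$$T_{ij}=p_iK_{ij}\psi_j/\psi_i,\qquad T_{i0}=p_i/\psi_i,\qquad T_{0j}=v_0\psi_j/\ell_0 .$$
If $v_0>0$ and $\lambda(PK)<1$, Lemma 1 shows that feasibility is equivalent to
$$\mathbf 1^{\top}(I-PK)^{-1}p-\ell_0(1/v_0-\alpha)<0.\tag{5}$$

Let $\theta=\Lambda^{-C}$ for a large absolute constant $C$. Associate with $q\in Q_i$ the load for which
$$p_i=\theta q+\theta^2\bigl(h_i(q)-h_i(0)-\alpha k_{ii}q^2\bigr),$$
and define $v_0$ by
$$\ell_0(1/v_0-\alpha)=\theta U+\theta^2\bigl(E_0-E(0)+\Gamma/2\bigr).$$
The load of user $i$ vanishes at $q=0$ and increases with $q$. All loads satisfy $\alpha v<1$, because $\alpha v_i=\alpha p_ik_{ii}$ for $i\ge1$ and the right side of the last equation is positive. Hence they are values of $V$. Let $R$ consist of the corresponding rates.

For $i\geq1$, let $u_i(r)$ be the largest $q\in Q_i$ whose rate is at most $r$. The hub has utility $Q$ at its own rate or above, and $0$ below. Since $\lambda(T)$ is nondecreasing in the loads, we need only consider allocations in which each user gets one of its own rates or zero. A total utility of at least $Q+U$ requires that the hub is served and that $\sum q_i\ge U$.

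The Neumann series gives $\mathbf 1^{\top}(I-PK)^{-1}p=\sum p_i+p^{\top}Kp+\cdots$. So the left side of (5) equals
$$\theta\Bigl(\sum_i q_i-U\Bigr)+\theta^2\bigl(E(q)-E_0-\Gamma/2\bigr)$$
up to an error of $\theta^3\Lambda^{O(1)}$, where the exponent does not depend on $C$. It is therefore positive if $\sum q_i>U$. If $\sum q_i=U$, it is negative when $E(q)\le E_0$ and positive when $E(q)\ge E_0+\Gamma$.

The error bound survives multiplying each load by a factor $1+O(\theta^3)$. We may therefore round the loads to rationals. For the same reason, the allocation in a) satisfies $\lambda((1+\theta^3)T)<1$, so we can take $\eta=\theta^3/2$. ■

Since the utilities are integers, a scheme run with $\epsilon=1/(3Q)$ distinguishes case a) from case b).

## 4 The rate optimization problem

We classify the smooth laws in three steps:

- For exponential laws, we turn the recursion (4) into an FPTAS.
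- For the other laws that are flat at the origin, we encode Partition directly in an energy.
- For all remaining laws, we encode Partition by triples of cells placed at geometrically growing distances.

**Theorem 4** *For every exponential law, rate allocation with arbitrarily many cells has an FPTAS.*

**Proof** Round $a_i,b_i,g_k,g'_k$ up to rationals, so that each entry of $T$ grows by a factor of at most $1+\eta$. The form (2) is preserved. Allocations that are feasible after rounding were feasible before, and allocations with $\lambda(T)\le1-\eta$ remain feasible. It thus suffices to approximate the optimum of the rounded instance.

Discard the choices with $\alpha n_iV(r)\ge1$, and let $u_{\max}$ be the largest utility of a remaining choice. Serving only that segment is feasible, so the optimum is at least $u_{\max}$. We may assume $u_{\max}>0$. Round all utilities down to multiples of $\epsilon u_{\max}/L$. This loses at most a fraction $\epsilon$ of the optimum and leaves $O(L^2/\epsilon)$ possible totals.

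For each $j$ and each total $U$, we store a feasible allocation of the first $j$ cells that has utility $U$ and minimal $t_j$, if one exists. By Lemma 2, decreasing $t_{j-1}$ preserves feasibility and does not increase $t_j$. Hence it suffices to extend stored allocations. By (3) and Cramer's rule, every stored value has polynomial encoding length.

Given $t=t_{j-1}$ and the utility of cell $j$, we must minimize $(B_j+A_jt)/\Delta$ subject to $\Delta>0$. For $\xi>0$, an allocation has $\Delta>0$ and ratio below $\xi$ exactly when
$$\sum_{c(i)=j}v_i\bigl(b_i+a_it+\xi(\alpha+a_ig'_jt)\bigr)<\xi .$$
The dynamic program over profits for the multiple-choice knapsack problem minimizes the left side exactly for the prescribed utility. All possible ratios are rationals of polynomial length, so polynomially many bisection steps on $\xi$ find a minimizer. We return the stored allocation for $j=m$ with the largest utility. ■

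For the rest of this section, $\ell$ is smooth and not exponential. We may decrease $\nu$ in (1) so that $\nu\le1/2$, and $\nu\le\beta$ if $\beta>0$.

Fix a rational $H>0$ near which $\ell$ is $C^3$. If $\beta=0$, choose it so that
$$(\ell'(H)/\ell(H))^2\ne c/\ell(0+).$$
This is possible, since otherwise $\ell'/\ell$ would be constant outside a finite set and $\ell$ would be exponential. Scaling $\ell$ does not change $T$, so we assume $\ell(H)=1$. Put $f(y)=1/\ell(H+y)$ and
$$J_0=\begin{cases}\ell(0+)f'(0)^2-c,&\beta=0,\\-c,&\beta>0.\end{cases}$$
Then $J_0\ne0$. By (1), difference quotients of $\ell$ give $J_0$ to $b$ bits in time polynomial in $b$.

Partition asks, for positive integers $N_1,\dots,N_n$, whether $\sum s_iN_i=0$ for some $s\in\{\pm1\}^n$. It is NP-complete, also under the additional requirement $\sum s_i=0$ [8]. Our placements depend on a small rational $w>0$, which is chosen last. The constants in $O(\cdot)$ depend only on $\ell$. The notation $O^*(\cdot)$ hides a factor $2^{\mathrm{poly}}$ in the size of the Partition instance, independent of $w$.

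We put the hub at $z_0=-H$ and its user at $y_0=-H-w^3$. All other cells lie near $0$, so that
$$k_{ij}=k(y_i,z_j),\qquad k(y,z)=\ell(|y-z|)f(y)f(z+w^3).$$
User $i$ has a menu $\{0,2e_i\}$ with $e_i\in\{1,2\}$. We write $q_i=e_i(1+s_i)$ with $s_i=\pm1$ and use the energy
$$E(s)=\sum_{i\ne j}k_{ij}e_ie_js_is_j .$$
With $U=\sum e_i$, the condition $\sum q_i=U$ becomes $\sum e_is_i=0$. We call such $s$ *balanced*. We call $\ell$ *flat* if $\beta=0$ and $\ell'(0+)=0$.

**Lemma 5** *Let $\ell$ be flat, and take $e_i=1$, $z_i=wN_i+iw^2$ and $y_i=z_i+w^3$. Then $J_0>0$, and for every balanced $s$,*
$$E(s)=-\sum_ik_{ii}+J_0w^2\Bigl(\sum_is_iN_i\Bigr)^2+O^*(w^{2+\nu}).$$

**Proof** We have $\ell(|x|)=\ell(0+)+cx^2/2+O(|x|^{2+\nu})$. Monotonicity gives $c\le0$, so $J_0>0$. At the points in question, $k(y,z)$ agrees up to $O^*(w^{2+\nu})$ with a quadratic polynomial in which $yz$ has coefficient $J_0$. In $\sum_{i,j}s_is_jk(y_i,z_j)$ all its other monomials cancel, because $\sum s_i=0$. Finally, $\sum s_iy_i$ and $\sum s_iz_i$ both equal $w\sum s_iN_i+O^*(w^2)$. ■

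Now suppose that $\ell$ is not flat. Here $J_0$ may be negative, and we correct its sign by moving users and BTSs in opposite directions. Let $N=10\sum N_j$, and let $M$ be a large power of two for which $M^\beta$ is an integer. Put
$$\zeta_j=M^{j-n-1},\qquad a_j=N_j/N,\qquad b_j=\operatorname{sgn}(J_0)\,\zeta_j^{\beta}a_j .$$
For each $j\le n$ we place the following *triple* of cells.

| $e$ | BTS | user |
|---|---|---|
| 1 | $\zeta_j-w$ | $\zeta_j-\frac34w$ |
| 2 | $\zeta_j$ | $\zeta_j+\frac14w$ |
| 1 | $\zeta_j+(1+a_j)w$ | $\zeta_j+(\frac54+b_j)w$ |

Since $|b_j|\le a_j\le1/10$, each user is served by its nearest BTS. Call $s$ *neutral* if its restriction to each triple $j$ is $\tau_j(1,-1,1)$ with $\tau_j=\pm1$. Neutral states are balanced. The terms of $E$ internal to the triples have the same sum $E_{\rm int}$ in all neutral states.

**Lemma 6** *Let $\omega=|J_0|$ if $\beta>0$, and $\omega=2|J_0|$ if $\beta=0$. For neutral $s$,*
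$$E(s)=E_{\rm int}+\frac{\omega w^2}{2}\Bigl(\Bigl(\sum_j\tau_ja_j\Bigr)^2-\sum_ja_j^2+O(M^{-\nu})\Bigr)+O^*(w^3).$$

**Proof** With $d=|y-z|$, the mixed derivative of $\ell(d)f(y)f(z)$ is the symmetric function
$$J(y,z)=-\ell''(d)f(y)f(z)+\operatorname{sgn}(y-z)\ell'(d)\bigl(f(y)f'(z)-f'(y)f(z)\bigr)+\ell(d)f'(y)f'(z).$$
If $\beta=0$, the middle term is $O(d)$. If $\beta>0$, integrating (1) shows that $\ell(d)$ and $\ell'(d)$ are $O(d^{\nu-\beta})$. In both cases,
$$J(\zeta_i,\zeta_j)=J_0\,\zeta_j^{-\beta}\bigl(1+O(M^{-\nu})\bigr)\qquad(i<j).$$

Within triple $j$ we have $\sum es=0$, $\sum esz=\tau_jwa_j$ and $\sum esy=\tau_jwb_j$. Expand $k$ to second order around $(\zeta_i,\zeta_j)$ and $(\zeta_j,\zeta_i)$, where its third derivatives are $O^*(1)$ by (1). Only the mixed terms survive the summation. Up to $O^*(w^3)$, triples $i<j$ therefore contribute
$$\tau_i\tau_jw^2(a_ib_j+a_jb_i)J(\zeta_i,\zeta_j)=\tau_i\tau_jw^2a_ia_j|J_0|\bigl(1+(\zeta_i/\zeta_j)^\beta\bigr)\bigl(1+O(M^{-\nu})\bigr).$$
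This equals $\omega w^2\tau_i\tau_ja_ia_j(1+O(M^{-\nu}))$. Summing over $i<j$ proves the claim. ■

**Lemma 7** *If $M/n$ exceeds a suitable constant and $3w\le\zeta_1$, then every state that is not neutral has $E(s)\ge E_{\rm int}+\Omega(\zeta_1^2)-O^*(w)$.*

**Proof** Consider triple $j$ with signs $s_1,s_2,s_3$. Put $X_j=s_1+2s_2+s_3$ and $P_j=f(\zeta_j)X_j$. Then $P_j=0$ for the two neutral patterns, and $2\le|P_j|\le8$ for the others. With $\bar k_{ab}=(k_{ab}+k_{ba})/2$, the internal energy of the triple exceeds its neutral value by
$$4\bar k_{12}(1+s_1s_2)+4\bar k_{23}(1+s_2s_3)-2\bar k_{13}(1-s_1s_3).$$
If every $\bar k_{ab}$ is replaced by $1$, this expression becomes $X_j^2$. The distances in $\bar k_{12}$ and $\bar k_{23}$ are below $3w/2$, and those in $\bar k_{13}$ are above $3w/2$. The excess vanishes when $X_j=0$, so in all cases it is at least
$$(1-O(w))\,\ell(3w/2)P_j^2\ge\ell(\zeta_j/2)P_j^2-O^*(w).$$

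Triples $i<j$ interact with energy $2\ell(\zeta_j-\zeta_i)P_iP_j+O^*(w)$. Writing $\mu_j=\ell(\zeta_j/2)-\ell(\zeta_j)$, we find that $E(s)-E_{\rm int}$ is at least
$$\sum_{i,j}\ell(\zeta_{\max(i,j)})P_iP_j+\sum_j\Bigl[\mu_jP_j^2+2\sum_{i<j}\bigl(\ell(\zeta_j-\zeta_i)-\ell(\zeta_j)\bigr)P_iP_j\Bigr]-O^*(w).$$
The first sum equals $\sum_j(\ell(\zeta_j)-\ell(\zeta_{j+1}))(P_1+\dots+P_j)^2\ge0$, where $\ell(\zeta_{n+1})$ is read as $0$.

Since $\ell$ is not flat, (1) shows that as $d\downarrow 0$ the function $-\ell'(d)$ is asymptotic to a positive multiple of $1$, $\log(1/d)$ or $d^{1-\beta}$. Consequently $\mu_j=\Omega(\zeta_j^2)$, and $\ell(\zeta_j-\zeta_i)-\ell(\zeta_j)=O(\mu_j/M)$ for $i<j$. The $j$-th bracket is thus at least $\mu_jP_j^2-O(n\mu_j/M)|P_j|\ge\mu_jP_j^2/2$. At least one $P_j$ is nonzero. ■

These estimates give the converse of Theorem 4.

**Theorem 8** *Let $\ell$ be a smooth law that is not exponential. Unless P = NP, rate allocation with arbitrarily placed BTSs has no FPTAS. This holds even if every cell has one user and every user is served by its nearest BTS.*

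**Proof** If $\ell$ is flat, we reduce from balanced Partition and use Lemma 5, with
$$\Gamma=J_0w^2/3,\qquad E_0=\Gamma-\sum_i k_{ii}.$$
Otherwise we reduce from Partition and use Lemmas 6 and 7, with
$$\Gamma=\frac{\omega w^2}{6N^2},\qquad E_0=\Gamma+E_{\rm int}-\frac{\omega w^2}2\sum_ja_j^2 .$$
In the second case, choose $M=2^{\mathrm{poly}}$ so that $M/n$ and $M^\nu/N^2$ are large. In both cases, a sufficiently small $w=2^{-\mathrm{poly}}$ puts yes-instances in case a) of Lemma 3 and no-instances in case b). Here $Q=O(n)$ and $\Lambda=2^{\mathrm{poly}}$. Thus $1/\epsilon$ and $\log(1/\eta)$ are polynomial, and an FPTAS would decide Partition in polynomial time. ■

## 5 The rate optimization problem on a regular highway

We now require equal spacing and allow a running time polynomial in $1/\eta$. This also covers algorithms that may miss the target $\epsilon_D^*$ by a factor $1+\eta$. Indeed, raising the target by that factor multiplies each load by at most $1+\eta$, so such an algorithm, run with the raised target, is a scheme.

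Fix a rational $\gamma>0$. The proof of the lower bound has three steps:

- We construct rigid clusters of cells whose field almost vanishes at a distance.
- By slightly deforming these clusters, we prescribe all their pairwise interactions.
- We choose interactions that encode the Clique problem.

For a finite set $Y\subset\mathbb Z$, let $K_Y$ be the matrix with zero diagonal and off-diagonal entries $|r-s|^{-\gamma}$, where $r,s\in Y$. In Lemmas 9 and 10, $v$ denotes a vector in $\mathbb R^Y$ without zero entries. Put
$$B(v)=K_Y-\operatorname{diag}\bigl((K_Yv)_r/v_r\bigr),$$
so that $B(v)v=0$. We call $v$ *stable* if $B(v)$ is positive semidefinite and its kernel is spanned by $v$. The *order* of $v$ is the least integer $a\ge0$ with $\sum_rv_rr^a\ne0$.

**Lemma 9** *There is a stable vector of every even order.*

**Proof** A single point gives order $0$. Let $v$ be stable on $Y$, of even order $a$. For a large integer $\rho$ and $i=1,2,3$, let $v^i$ be a copy of $c_iv$ on $Y+\rho i$, where $(c_1,c_2,c_3)=(1,-2,1)$. Put $v'=v^1+v^2+v^3$. Passing from $v$ to $v'$ multiplies $\sum_rv_re^{rx}$ by $e^{\rho x}(1-e^{\rho x})^2$, so $v'$ has order $a+2$.

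Let $C$ contain the entries $|r-s|^{-\gamma}$ between different copies. Then $B(v')=B_0+B'$, where $B_0$ consists of three diagonal blocks $B(v)$ and $B'=C-\operatorname{diag}((Cv')_r/v'_r)$. As $\rho\to\infty$, Taylor expansion gives $Cv^i=O(\rho^{-\gamma-a})$. Hence
$$B'=O(\rho^{-\gamma}),\qquad B'v^i=O(\rho^{-\gamma-a}),\qquad B'v'=0 .$$
The sum $\sum_{r,s} v_rv_s(r-s)^p$ vanishes for $p<2a$. For $p=2a$ it equals $\binom{2a}{a}(\sum_r v_rr^a)^2>0$, because $a$ is even. Since also $\binom{-\gamma}{2a}>0$, there is an $\omega>0$ such that
$$(v^i)^{\top}B'v^j=c_ic_j\,\omega\rho^{-\gamma-2a}\bigl(|i-j|^{-\gamma-2a}+o(1)\bigr)\qquad(i\ne j).$$
The values for $i=j$ follow from $B'v'=0$.

Modulo $v'$, every vector can be written as $x=p_1v^1+p_3v^3+u$ with $u$ orthogonal to $v^1,v^2,v^3$. Then $x^{\top}B(v')x$ is at least
$$\Omega(|u|^2)-O(\rho^{-\gamma-a})|u||p|+\omega\rho^{-\gamma-2a}\bigl(2p_1^2+2p_3^2-2^{-\gamma-2a}(p_1-p_3)^2-o(|p|^2)\bigr).$$
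The form in parentheses is positive definite for large $\rho$. The square of the mixed coefficient is $O(\rho^{-2\gamma-2a})=o(\rho^{-\gamma-2a})$. So for large $\rho$ the whole expression is positive unless $x=0$, and $v'$ is stable. ■

**Lemma 10** *Given a rational symmetric $g\times g$ matrix $A$, one can compute a finite set $Z$ of positive integers, $g$ points of $Z$ called terminals, and rationals $\sigma,\vartheta>0$ with the following property. Let $K'$ be any symmetric matrix with zero diagonal whose entries are within $\vartheta$ of those of $K_Z$. Then there is a diagonal matrix $D$, with entries of absolute value at most $1/\vartheta$, such that*

*a) the non-terminal block of $K'+D$ has all eigenvalues at least $\vartheta$;*

*b) the Schur complement of this block has off-diagonal entries $\sigma A_{ij}$.*

**Proof** We first solve a limiting problem. For $\mu=(\mu_1,\dots,\mu_g)$ with $\mu_i\in\mathbb R^{d+1}$, define
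$$\Phi_{ij}(\mu)=\sum_{p,q=0}^d\mu_{ip}\mu_{jq}\,\partial_y^p\partial_z^q|y-z|^{-\gamma}\Big|_{y=i,\,z=j}\qquad(i<j).$$
We claim that for some $d$ there is a point $\mu^*$ at which $\Phi_{ij}=A_{ij}$ for all $i<j$ and the derivative of $\Phi$ is surjective.

Start with $\mu_1^*=(1,0,\dots,0)$, and suppose that nonzero vectors $\mu^*_1,\dots,\mu^*_{j-1}$ have been chosen. The function
$$F_i(z)=\sum_p\mu^*_{ip}\,\partial_y^p(z-y)^{-\gamma}\big|_{y=i}$$
is analytic on $(i,\infty)$ and unbounded as $z\downarrow i$. So $F_1,\dots,F_{j-1}$ are linearly independent near $z=j$. Increase $d$, padding the earlier vectors with zeros, until $d\ge j$ and the matrix $(F_i^{(q)}(j))_{i<j,\,q\le d}$ has rank $j-1$. The linear equations $\Phi_{ij}=A_{ij}$, $i<j$, then have a nonzero solution $\mu^*_j$. At the end of this process, the derivative of $\Phi$ is block triangular with surjective diagonal blocks. This proves the claim.

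Let $\mathcal B$ be the closed unit ball around $\mu^*$. For some $\delta>0$, the map $\Phi$ has a continuous right inverse $S$ from the closed $\delta$-ball around $\Phi(\mu^*)$ into $\mathcal B$. Brouwer's theorem, applied to $x\mapsto x+\Phi(\mu^*)-\tilde\Phi(S(x))$, gives:

(∗) Every continuous map $\tilde\Phi$ that is within $\delta$ of $\Phi$ on $\mathcal B$ attains the value $\Phi(\mu^*)$.

Next, take a stable vector $v$ of order greater than $d$, on a set $Y$ of positive integers. Scale it so that $v_{r_0}=1$ for some $r_0\in Y$. Necessarily $|Y|>d$, so there are $e^0,\dots,e^d\in\mathbb R^Y$ such that, for $p,q\le d$, the sum $\sum_re^p_rr^q$ equals $p!$ if $q=p$ and $0$ otherwise.

For a large integer $\rho$, let $Z=\bigcup_{i=1}^{g}(Y+\rho i)$, with terminals $r_0+\rho i$. On the $i$-th copy of $Y$ put the vector
$$v^i=v+\xi\sum_{p=0}^d\mu_{ip}\rho^pe^p,\qquad \xi=\rho^{-d-1/2}.$$
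All estimates below are uniform in $\mu\in\mathcal B$. We have $v^i=v+O(\rho^{-1/2})$, and for $F$ smooth near $i$,
$$\sum_{r\in Y}v^i_rF(i+r/\rho)=\xi\Bigl(\sum_p\mu_{ip}F^{(p)}(i)+O(\rho^{-1/2})\Bigr),$$
where the error is proportional to a bound on $F^{(d+1)}$. Let $C$ again contain the entries of $K_Z$ between different copies. Applying the last formula in one variable, and then in both, gives
$$C=O(\rho^{-\gamma}),\qquad Cv^i=O(\rho^{-\gamma}\xi),\qquad (v^i)^{\top}Cv^j=\rho^{-\gamma}\xi^2\bigl(\Phi_{ij}(\mu)+o(1)\bigr)\quad(i<j).$$

Define $B=\bigoplus_iB(v^i)+C$. This matrix has the form $K_Z+D(\mu)$, with $D(\mu)$ diagonal and continuous in $\mu$. Its non-terminal block converges to a positive definite matrix, since $v$ is stable and $v_{r_0}\neq0$.

A vector with terminal entries $p_i$ can be written as $x=\sum p'_iv^i+u$, where $p'_i=p_i(1+o(1))$ and $u$ vanishes at the terminals. Then
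$$x^{\top}Bx=u^{\top}Bu+2u^{\top}C\sum_ip'_iv^i+\sum_{i\ne j}p'_ip'_j\,(v^i)^{\top}Cv^j .$$
The Schur complement is the form in $p$ obtained by minimizing over $u$. The first two terms contribute $O(\rho^{-2\gamma}\xi^2)|p|^2$ to this minimum. Hence its off-diagonal entries, divided by $\sigma=\rho^{-\gamma}\xi^2$, converge to $\Phi(\mu)$ uniformly on $\mathcal B$.

Fix a large $\rho$ for which $\rho^\gamma$ is an integer and the distance to $\Phi$ is below $\delta/2$. By compactness, for small $\vartheta$ the bound on $D(\mu)$ and property a) hold for all permitted $K'$, and the distance stays below $\delta$. Now (∗) gives b).

Finally, for given $Z$, terminals, $\sigma$ and $\vartheta$, the stated property is a first-order sentence about the reals with algebraic coefficients. Such sentences are decidable [13], so suitable data can be found by enumeration. ■

**Theorem 11** *Let $\ell$ be a law for which $d^\gamma\ell(d)$ has a finite positive limit as $d\to\infty$, where $\gamma>0$ is rational. Unless FPT = W[1], no scheme for regular highways runs in time $F(m)\cdot\mathrm{poly}(|\mathcal I|,1/\epsilon,1/\eta)$ for a computable function $F$. This holds even with at most one user per cell.*

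**Proof** We reduce from the problem of deciding whether a graph on $\{1,\dots,N\}$ has a clique of size $k$, which is W[1]-complete with parameter $k$ [6]. The constants in $O_k(\cdot)$ are computable functions of $k$.

We use a standard encoding by a Sidon set. Give vertex $x$ the label $3Nx^2+x$. The sum of the labels of $x$ and $x'$ determines $x+x'$ and $x^2+x'^2$, and hence the multiset $\{x,x'\}$. Call a vector $p$ *admissible* if its entries $p_1,\dots,p_k$ are labels and each entry $p_{ij}$, $i<j\le k$, is the sum of the two labels of an edge. The positive semidefinite form
$$\Psi(p)=\sum_{i<j}(p_i+p_j-p_{ij})^2$$
vanishes at some admissible $p$ if there is a clique, and is at least $1$ at every admissible $p$ otherwise. Apply Lemma 10 to the matrix of $\Psi$.

For integers $H$ and $S$, place the hub at $0$ and, for each $r\in Z$, use the BTS at $S(H+r)$. Each user stands at distance $1/4$ to the right of its BTS. The BTSs at the other integers in between have no users. With $\chi=\ell(S)/\ell(SH)^2$,
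$$k_{rs}/\chi\longrightarrow|r-s|^{-\gamma}(1+r/H)^\gamma(1+s/H)^\gamma\qquad(S\to\infty,\ r\ne s).$$
We can therefore find $H$ and $S$ such that the matrix $K'$ with zero diagonal and off-diagonal entries $(k_{rs}+k_{sr})/(2\chi)$ is within $\vartheta/2$ of $K_Z$. The placement depends only on $k$. In particular, $m=O_k(1)$.

Let $K''$ be a rational symmetric matrix with zero diagonal that is within $\delta\le\vartheta/2$ of $K'$, where $\delta$ is fixed below. Take the matrix $D$ that Lemma 10 provides for $K''$, and change its terminal entries so that the Schur complement is exactly $\sigma\Psi$. For a vector $x$ with terminal part $p$ and remaining part $u$,
$$x^{\top}(K''+D)x=\sigma\Psi(p)+(u-Gp)^{\top}B_1(u-Gp),\tag{6}$$
where $B_1$ is positive definite. The matrices $D$, $G$ and $B_1$ are $O_k(1)$, independently of $\delta$.

Choose an integer $M=O_k(1)$ with $\sigma M^2\ge4|Z|\,\|B_1\|$. Choose an integer $\bar q=O_k(N^3)$ that exceeds the absolute values of all entries of $Mp$ and $MGp$ for admissible $p$. Then take $\delta$ with $\delta|Z|^2\bar q^{\,2}\le\sigma M^2/8$ and $1/\delta=O_k(N^6)$.

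The conditions on $D$ form a system of $O_k(1)$ polynomial equations and inequalities, of degree $O_k(1)$ in $O_k(1)$ bounded unknowns. By [12], a solution of such a system can be approximated to within $\delta$ in time $O_k(1)$ times a fixed polynomial in $\log(1/\delta)$ and the length of the coefficients. Let $D'$ be the resulting rational diagonal matrix.

The menu of a terminal consists of $0$ and the numbers $\bar q+Ma$, where $a$ runs over the admissible values of its variable. All other menus are $\{0,\dots,2\bar q\}$. With $x=q-\bar q\mathbf 1$, the function
$$E(q)=\chi\Bigl(x^{\top}(K'+D')x+\sigma M^2\,\#\{\text{terminals }r:q_r=0\}\Bigr)$$
is an energy. Replacing $K'+D'$ by $K''+D$ changes it by at most $\chi\sigma M^2/8$.

If there is no clique, (6) gives $E(q)\ge\frac78\chi\sigma M^2$ for every $q$. If an admissible $p$ has $\Psi(p)=0$, let the terminal part of $x$ be $Mp$, and let the remaining part be $MGp$ rounded to integers. Then $E(q)\le\frac38\chi\sigma M^2$.

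We apply Lemma 3 with $E_0=\frac38\chi\sigma M^2$ and $\Gamma=\frac12\chi\sigma M^2$, once for each $U\le Q$. The graph has a clique exactly when the scheme reaches utility $Q+U$ in at least one of these instances. The numbers $Q$ and $\Lambda$ are $O_k(N^{O(1)})$, and hence so are $|\mathcal I|$, $1/\epsilon$ and $1/\eta$. The scheme would thus solve Clique in time $O_k(N^{O(1)})$. ■

For the Okumura-Hata law, this lower bound cannot be raised beyond quasi-polynomial time.

**Theorem 12** *For $\ell(d)=d^{-\gamma}$ with rational $\gamma>0$, regular highways admit a scheme with running time $\exp(O(\log^3(|\mathcal I|/\eta)))\cdot\mathrm{poly}(1/\epsilon)$.*

**Proof** The distance from a user to any BTS other than its own lies in $[1/2,m]$. On this interval, the explicit quadrature of [3] approximates $d^{-\gamma}$ with relative error $\eta/20$ by a positive combination of $S=O(\log^2(2m/\eta))$ exponentials, with decay rates $O(\log(2/\eta))$. Factorize each exponential as in (2) and round. This gives a matrix $\tilde T$ with the same diagonal as $T$ such that $T\le\tilde T\le(1+\eta/4)T$ and
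$$\tilde T_{jk}=\sum_{s\le S}A_{js}g_{ks}\quad(k<j),\qquad \tilde T_{jk}=\sum_{s\le S}B_{js}g'_{ks}\quad(k>j).$$
Here $A_{js}$ and $B_{js}$ are linear in the loads of cell $j$, and all coefficients are positive rationals of polynomial length.

Consider numbers $x_j>0$ and $X_{js},X'_{js}\ge0$ satisfying
$$X_{j+1,s}\ge X_{js}+g_{js}x_j\quad(j<m),\qquad X'_{j-1,s}\ge X'_{js}+g'_{js}x_j\quad(j>1),\tag{7}$$
$$T_{jj}x_j+\sum_s(A_{js}X_{js}+B_{js}X'_{js})\le(1-\eta/4)x_j.\tag{8}$$
These inequalities imply $\tilde Tx<x$, so the allocation is feasible.

Conversely, suppose $\lambda(T)\le1-\eta$. The vector $x=(I-\tilde T/(1-\eta/2))^{-1}\mathbf 1$ satisfies $\tilde Tx\le(1-\eta/2)x$, and $1\le x_j\le2^{\mathrm{poly}}$ by Cramer's rule. Round each $x_j$ up to a power of $1+\eta/(8m)$. Starting from $X_{1s}=X'_{ms}=0$, let each further $X_{js}$ and $X'_{js}$ be the least such power that satisfies (7). The accumulated rounding factor is at most $(1+\eta/(8m))^m\le1+\eta/4$, so (8) holds.

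Thus each number needs only $\mathrm{poly}(|\mathcal I|/\eta)$ values, and each cell has $\mathrm{poly}(|\mathcal I|/\eta)^{2S+1}$ states $(x_j,X_{j\cdot},X'_{j\cdot})$. For a given state, maximizing the utility of the cell subject to (8) is a multiple-choice knapsack problem. We solve it to within a factor $1-\epsilon$ by the FPTAS of [5]. The conditions (7) link only consecutive cells, so a longest path computation finds the best sequence of states. ■

## 6 Summary and Further Research

The two-cell FPTAS of [4] works for every path loss law. Among smooth laws, and unless P = NP, it extends to arbitrary highways exactly when the law is exponential. In that case the single interference parameter of [4] becomes a recursion along the highway. For laws with a power tail, and unless FPT = W[1], equal spacing and an inverse polynomial feasibility margin together do not restore an FPTAS.

For the Okumura-Hata law, the best running time with a margin remains open between the superpolynomial bound of Theorem 11 and the quasi-polynomial bound of Theorem 12. It is also open which laws without a power tail are hard on regular highways, and whether the lower bounds persist when the set of rates is fixed and utility equals throughput.

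## References

[1] M. Andrews and M. Dinitz, Maximizing capacity in arbitrary wireless networks in the SINR model: complexity and game theory, in *Proceedings of IEEE INFOCOM*, 2009.

[2] A. Berman and R.J. Plemmons, *Nonnegative Matrices in the Mathematical Sciences*, Academic Press, 1979.

[3] G. Beylkin and L. Monzón, Approximation by exponential sums revisited, *Applied and Computational Harmonic Analysis*, vol. 28, pp. 131-149, 2010.

[4] R.J. Boucherie, A.F. Bumb, A.I. Endrayanto and G.J. Woeginger, A combinatorial approximation algorithm for CDMA downlink rate allocation, Memorandum 1724, Department of Applied Mathematics, University of Twente, 2004.

[5] A.K. Chandra, D.S. Hirschberg and C.K. Wong, Approximate algorithms for some generalized knapsack problems, *Theoretical Computer Science*, vol. 3, pp. 293-304, 1976.

[6] R.G. Downey and M.R. Fellows, Fixed-parameter tractability and completeness II: On completeness for W[1], *Theoretical Computer Science*, vol. 141, pp. 109-131, 1995.

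[7] M. Emmerich, Riesz energy subset selection in the Euclidean plane is NP-hard: a reduction from the Ising model on planar cubic graphs, arXiv:2608.23506, 2026.

[8] M.R. Garey and D.S. Johnson, *Computers and Intractability*, Freeman, 1979.

[9] J. Kempe, A. Kitaev and O. Regev, The complexity of the local Hamiltonian problem, *SIAM Journal on Computing*, vol. 35, pp. 1070-1097, 2006.

[10] T. Kesselheim, A constant-factor approximation for wireless capacity maximization with power control in the SINR model, in *Proceedings of ACM-SIAM SODA*, 2011.

[11] J. Lee, A. Gómez and A. Atamtürk, Convexification of multi-period quadratic programs with indicators, arXiv:2412.17178, 2024.

[12] J. Renegar, On the computational complexity of approximating solutions for real algebraic formulae, *SIAM Journal on Computing*, vol. 21, pp. 1008-1025, 1992.

[13] A. Tarski, *A Decision Method for Elementary Algebra and Geometry*, University of California Press, 1951.

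[14] G.J. Woeginger, When does a dynamic programming formulation guarantee the existence of a fully polynomial time approximation scheme (FPTAS)?, *INFORMS Journal on Computing*, vol. 12, pp. 57-74, 2000.
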